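\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cf}{\mathrel{\#}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Surjective Transformations that Preserve Pseudomonotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be real Banach spaces of dimension at least two. We determine all everywhere defined maps from $X\times X^*$ onto $Y\times Y^*$ that carry pseudomonotone operators to pseudomonotone operators. The maps may be multivalued, and neither continuity nor injectivity is assumed. Up to a linear isomorphism and positive factors in the dual variable, each of them acts by solving variational inequalities on the images of a point under a fixed weakly compact convex family of homotheties. We deduce that these maps also preserve cyclic pseudomonotonicity, that the single-valued ones preserve maximality only if they are affine in the primal variable, and that the pseudomonotone polar is, up to an affine change of variables, the only duality of the operators equal to their bipolar. In finite dimensions we also characterize the smooth local flows that preserve pseudomonotonicity on the product of an open convex set and an open convex cone not containing the origin.
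\end{abstract}

\section{Introduction}

Monotone operators owe much of their usefulness to a calculus: they can be added, inverted and regularized. For operators that are pseudomonotone in the sense of Karamardian~\cite{Kar76}, few such rules are available. Pseudomonotonicity survives affine changes of variables, see Pini and Schaible~\cite{PS94}, and multiplication by positive functions, which underlies the equivalence relation of Hadjisavvas~\cite{Had03}. It does not survive the addition of constants. Indeed, Aussel, Corvellec and Lassonde~\cite{ACL94} showed that an operator whose linear perturbations are all quasimonotone is monotone.

Bueno and Cotrina~\cite{BC16} described pseudomonotonicity by a binary relation on $X\times X^*$ and studied the associated polar $T^\rho$, in analogy with the monotone polar of Mart\'inez-Legaz and Svaiter~\cite{MS05} and the quasimonotone polar~\cite{BC16q}. In this language the search for calculus rules becomes a precise question: which transformations $\Phi$ of the graph space satisfy $\Phi(T^\rho)\subset\Phi(T)^\rho$ for every $T$?

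We answer this question for everywhere defined surjective transformations between Banach spaces of dimension at least two. Take an isomorphism $A:Y\to X$ and a weakly compact convex set $\K\subset X\times[1,+\infty[$, and put $K(y)=\{k+\lambda Ay:(k,\lambda)\in\K\}$. Given $T$, solve its variational inequality on $K(y)$ and assign to $y$ the functionals $A^*x^*$, where $x^*\in T(x)$ certifies a solution $x$. This rule preserves pseudomonotonicity. Our main result, Theorem~\ref{teo:main}, says that there are no others, apart from rescaling and selecting. In particular, the linear map $A$, its continuity, and the weak compactness of $\K$ are all forced by a condition on signs. The theorem is specific to pseudomonotonicity: it fails for both monotone and quasimonotone operators.

The closest precedents come from geometry. Alexandrov~\cite{Ale67} and Zeeman~\cite{Zee64} showed that bijections of space-time preserving causality in both directions are affine. Here the relation is preserved in one direction only, and an infinite-dimensional family of nonlinear maps appears. The way in which a convex set parametrizes this family resembles the classification of operations between convex bodies by Gardner, Hug and Weil~\cite{GHW13}. Our uniqueness theorem for the polar is modelled on the characterizations of duality by B\"or\"oczky and Schneider~\cite{BS08}, Artstein-Avidan and Milman~\cite{AM09}, and Iusem, Reem and Svaiter~\cite{IRS15}.

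Section 2 fixes the notation. In Section 3 we construct the transformations, and in Section 4 we prove that the list is complete. Section 5 treats maximality and the uniqueness of the polar. Section 6 concerns flows defined on only a part of the graph space, and Section 7 describes the effect of the transformations on variational inequalities.

\section{Preliminary definitions and notations}

Throughout, $X$ and $Y$ are real Banach spaces of dimension at least two, possibly infinite. An operator $T:X\tos X^*$ is identified with its graph, and $Z_T=\{x:0\in T(x)\}$. For $p\in X^*$ we write $[p]=\{tp:t>0\}$, and call this set a \emph{ray} if $p\neq0$. ``Independent'' always means linearly independent.

For $a=(x,x^*)$ let $\ell_a(z)=\inner{z-x}{x^*}$ and $[a]=\{x\}\times[x^*]$. We say that $a=(x,x^*)$ and $b=(z,z^*)$ are \emph{in conflict}, and write $a\cf b$, if
\[
\ell_a(z)\geq0,\qquad \ell_b(x)\geq0,\qquad \ell_a(z)+\ell_b(x)>0.
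\]
Otherwise they are \emph{related}, written $a\sim_p b$. This is the pseudomonotone relation of~\cite{BC16}. It depends only on $[a]$ and $[b]$, and
\begin{equation}\label{eq:zero}
a\sim_p(z,0)\iff\ell_a(z)\leq0.
\end{equation}
An operator is \emph{pseudomonotone} if any two of its points are related. Its \emph{pseudomonotone polar} is $T^\rho=\{a:a\sim_p b\ \text{for all }b\in T\}$.

We use the following elementary facts from~\cite{BC16}. The polar reverses inclusions, $T\subset T^{\rho\rho}$, $T^{\rho\rho\rho}=T^\rho$ and $\emptyset^{\rho\rho}=\emptyset$. Every pseudomonotone operator has a maximal pseudomonotone extension. Maximal pseudomonotonicity is equivalent to $T=T^\rho$, and $X\times\{0\}$ has this property.

We also need James' theorem~\cite{Jam64}: a nonempty bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its minimum on it.

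A finite family of functionals is \emph{balanced} if $0$ is a convex combination of its nonzero members. Thus two functionals are balanced exactly when they are nonzero and span opposite rays.

\begin{lemma}\label{lem:common}
Let $a_i=(x_i,x_i^*)$, $i=1,\dots,m$, and suppose that $(x_i^*)$ is not balanced. Then some point is in conflict with every $a_i$, and some point $(z,0)$ is related to every $a_i$.
\end{lemma}
\begin{proof}
By Gordan's alternative there is $d\neq0$ such that $\inner{d}{x_i^*}>0$ whenever $x_i^*\neq0$. Choose $d^*$ with $\inner{d}{d^*}=-1$. For large $n$, the points $(nd,d^*)$ and $(-nd,0)$ have the two required properties, respectively.
\end{proof}

\section{A family of transformations}

A \emph{transformation} is a multivalued map $\Phi:X\times X^*\tos Y\times Y^*$. It acts on operators by $\Phi(T)=\bigcup_{a\in T}\Phi(a)$. We call it \emph{full} if its domain is $X\times X^*$ and its range is $Y\times Y^*$. In particular, every surjective map is full.

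We say that $\Phi$ \emph{preserves pseudomonotonicity} if $\Phi(T)$ is pseudomonotone whenever $T$ is. Testing on operators with at most two points shows that this means
\begin{equation}\label{eq:pres}
a'\in\Phi(a),\quad b'\in\Phi(b),\quad a'\cf b'\quad\Longrightarrow\quad a\cf b.
\end{equation}
Equivalently, $\Phi(T^\rho)\subset\Phi(T)^\rho$ for every $T$.

\begin{definition}
A pair $(A,\K)$ is \emph{admissible} if $A:Y\to X$ is a bounded linear isomorphism and $\K\subset X\times\R$ is a nonempty weakly compact convex set with $\min\{\lambda:(k,\lambda)\in\K\}=1$. We then put
\[
K(y)=\{k+\lambda Ay:(k,\lambda)\in\K\}.
\]
The transformation $\Gamma=\Gamma_{A,\K}$ is defined by letting $(y,y^*)\in\Gamma(x,x^*)$ when
\[
y^*\in[A^*x^*],\qquad x\in K(y),\qquad \inner{z-x}{x^*}\geq0\quad\text{for all }z\in K(y).
\]
\end{definition}

The value $1$ is only a normalization, since a positive factor can be moved from $\lambda$ to $A$.

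\begin{proposition}\label{pro:gamma}
For every admissible pair, $\Gamma$ preserves pseudomonotonicity. Moreover, $\Gamma$ contains a bijection from $X\times X^*$ onto $Y\times Y^*$, and so it is full.
\end{proposition}
\begin{proof}
Let $(y_i,y_i^*)\in\Gamma(x_i,x_i^*)$. Write $x_i=k_i+\lambda_iAy_i$ and $A^*x_i^*=c_iy_i^*$, with $(k_i,\lambda_i)\in\K$ and $c_i>0$. Since $k_j+\lambda_jAy_i\in K(y_i)$,
\begin{equation}\label{eq:key}
\inner{x_j-x_i}{x_i^*}\geq\inner{x_j-k_j-\lambda_jAy_i}{x_i^*}
=c_i\lambda_j\inner{y_j-y_i}{y_i^*}.
\end{equation}
This implies~\eqref{eq:pres}.

For $p\neq0$, the function
\begin{equation}\label{eq:supp}
\sigma_\K(p,t)=\min\{\inner{k}{p}+\lambda t:(k,\lambda)\in\K\}
\end{equation}
is continuous in $t$ and has difference quotients at least $1$, so it is a bijection of $\R$. Choose a minimizer $(k,\lambda)$ for each $(p,t)$. The map $y\mapsto k+\lambda Ay$ sends the hyperplane $\{\inner{Ay}{p}=t\}$ bijectively onto $\{\inner{x}{p}=\sigma_\K(p,t)\}$. As $t$ varies, these maps form a bijection $J_p:Y\to X$. Let $J_0y=k+\lambda Ay$ for any fixed $(k,\lambda)\in\K$. Then $(x,p)\mapsto(J_p^{-1}x,A^*p)$ is a bijection contained in $\Gamma$.
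\end{proof}

\begin{example}
If $\K=\{(k,1)\}$, then $\Gamma(T)$ consists of the positive multiples of the operator
\[
T_{A,k}(y)=A^*T(Ay+k).
\]
Now let $X=Y$ be a Hilbert space and $A$ the identity. If $\K$ is the ball of radius $r$ times $\{1\}$, then $\Gamma$ moves $x$ to $y=x+rx^*/\|x^*\|$ when $x^*\neq0$. This is a normalized Yosida regularization. For subdifferentials, the passage from $y$ to $x$ is the ball-proximal step of~\cite{GLRR25}.

The factor $\lambda$ need not be constant. The set $\K=\{\|k\|^2+(\lambda-2)^2\leq1\}$ gives, for $x^*\neq0$,
\[
x=2y-\frac{x^*+\inner{y}{x^*}y}{\sqrt{\|x^*\|^2+\inner{y}{x^*}^2}}.
\]
\end{example}

\section{On full transformations}

We call $\Phi$ \emph{saturated} if the relation $a'\in\Phi(a)$ depends only on $[a]$ and $[a']$. Every transformation is contained in a smallest saturated one, which inherits fullness and property~\eqref{eq:pres}. In the next four lemmas, $\Phi$ is full, saturated and preserves pseudomonotonicity.

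We first show that $\Phi$ acts on the directions of functionals, regardless of the points to which they are attached.

\begin{lemma}\label{lem:rays}
If $(y,y^*)\in\Phi(x,x^*)$, then $y^*=0$ if, and only if, $x^*=0$. Moreover, there is a bijection $\varphi$ from the rays of $X^*$ onto the rays of $Y^*$ such that:
\begin{enumerate}
\item $y^*\in\varphi[x^*]$ whenever $(y,y^*)\in\Phi(x,x^*)$ and $x^*\neq0$;
\item $\varphi[-p]=-\varphi[p]$;
\item if $p,q$ are independent, $u\in\varphi[p]$ and $v\in\varphi[q]$, then $u,v$ are independent and $u+\varepsilon v\in\varphi[p+q]$ for some $\varepsilon>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider finitely many points $a_i=(x_i,x_i^*)$ and images $a_i'=(y_i,y_i^*)\in\Phi(a_i)$. We claim that
\begin{equation}\label{eq:P}
\bigcap_i\{\ell_{a_i}\geq0\}=\emptyset\quad\Longrightarrow\quad(y_i^*)\text{ is balanced}.
\end{equation}
Otherwise Lemma~\ref{lem:common} gives a point in conflict with every $a_i'$. It has a preimage $(z,z^*)$, and~\eqref{eq:pres} yields $\ell_{a_i}(z)\geq0$ for all $i$, a contradiction.

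Let $p\neq0$ and $x_1,x_2\in X$. Choose $z$ with $\inner{z}{p}<\min_i\inner{x_i}{p}$, and an image $(w,w^*)$ of $(z,-p)$. Apply~\eqref{eq:P} to $(x_i,p)$ and $(z,-p)$. It shows that $w^*\neq0$ and that the functional of every image of $(x_i,p)$ lies in $[-w^*]$. Hence there is a map $\varphi$ satisfying items \emph{1} and \emph{2}.

In particular, points with a nonzero functional have only images with a nonzero functional. By fullness, $Y\times\{0\}\subset\Phi(X\times\{0\})$. The right side is pseudomonotone and the left side is maximal pseudomonotone, so they are equal. This proves the first assertion and the surjectivity of $\varphi$.

We can now prove a counterpart of~\eqref{eq:P}:
\begin{equation}\label{eq:Q}
\bigcap_i\{\ell_{a_i'}\leq0\}=\emptyset\quad\Longrightarrow\quad(x_i^*)\text{ is balanced}.
\end{equation}
Otherwise some $(z,0)$ is related to every $a_i$. An image of it has the form $(w,0)$ and is related to every $a_i'$, so $w$ lies in the intersection by~\eqref{eq:zero}.

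Suppose that $u\in\varphi[p_1]=\varphi[p_2]$, and take $(y_i,u)\in\Phi(0,p_i)$. Choose $w$ with $\inner{w}{u}>\max_i\inner{y_i}{u}$, and a preimage $(z,z^*)$ of $(w,-u)$. By~\eqref{eq:Q}, $[p_1]=[-z^*]=[p_2]$. Thus $\varphi$ is injective.

Injectivity and item \emph{2} imply that $\varphi$ preserves the independence of pairs. Let $p,q,u,v$ be as in item \emph{3}, and let $w^*\in\varphi[p+q]$. Apply~\eqref{eq:P} to $(0,p)$, $(0,q)$ and $(z,-p-q)$, where $\inner{z}{p+q}<0$. Then $0$ is a convex combination of $u$, $v$ and $-w^*$. These are pairwise independent, so all three coefficients are positive, and item \emph{3} follows.
\end{proof}

Consequently, if $u\in\varphi[p]$, every $(y,u)$ has a preimage of the form $(x,p)$, and every $(x,p)$ has an image of the form $(y,u)$. Next we show that $\Phi$ acts on hyperplanes.

\begin{lemma}\label{lem:levels}
Let $p\neq0$ and $u\in\varphi[p]$. There is a surjective function $\sigma_{p,u}:\R\to\R$ such that
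\[
\inner{x}{p}=\sigma_{p,u}(\inner{y}{u})\qquad\text{whenever }(y,u)\in\Phi(x,p).
\]
If $(w,w^*)\in\Phi(z,z^*)$ and $z^*\notin[p]$, then
\begin{equation}\label{eq:dir}
\inner{z}{p}\geq\sigma_{p,u}(t)\qquad\text{for all }t<\inner{w}{u}.
\end{equation}
When $z^*$ and $p$ are independent, this also holds for $t=\inner{w}{u}$.
\end{lemma}
\begin{proof}
Let $(y_i,u)\in\Phi(x_i,p)$ with $\inner{y_1}{u}=\inner{y_2}{u}=t$. Fix $q$ independent of $p$, and $v\in\varphi[q]$. As $u,v$ are independent, there are $w,w_0\in Y$ with
\[
\inner{w}{u}=t,\qquad\inner{w_0}{u}=t+1,\qquad
\inner{w}{v}=\inner{w_0}{v}<\min_i\inner{y_i}{v}.
\]
Fix $z_0$ with $(w_0,v)\in\Phi(z_0,q)$. Given $\delta>0$, Lemma~\ref{lem:rays} provides $\varepsilon>0$ and $z_\delta$ with $(w,u+\varepsilon v)\in\Phi(z_\delta,p+\delta q)$.

The point $(w,u+\varepsilon v)$ is in conflict with $(y_1,u)$, $(y_2,u)$ and $(w_0,v)$: in each case one of the two pairings is zero and the other is positive. By~\eqref{eq:pres},
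\[
\inner{z_\delta-x_1}{p}\geq0,\qquad
\inner{x_2-z_\delta}{p+\delta q}\geq0,\qquad
\inner{z_\delta-z_0}{q}\geq0.
\]
Therefore
\[
\inner{x_2-x_1}{p}\geq\inner{x_2-z_\delta}{p}
\geq\delta\inner{z_\delta-x_2}{q}\geq\delta\inner{z_0-x_2}{q}.
\]
Letting $\delta\to0$ and exchanging the indices, we get $\inner{x_1}{p}=\inner{x_2}{p}$. So $\sigma_{p,u}$ is well defined. Its domain and range are $\R$ because $\Phi$ is full.

Now let $(w,w^*)\in\Phi(z,z^*)$. If $z^*,p$ are independent and $t\leq\inner{w}{u}$, choose $y$ with $\inner{y}{u}=t$ and $\inner{y-w}{w^*}>0$. If $z^*$ is a nonpositive multiple of $p$ and $t<\inner{w}{u}$, choose any $y$ with $\inner{y}{u}=t$. In both cases $(y,u)\cf(w,w^*)$. For a preimage $(x,p)$ of $(y,u)$ we obtain $\inner{z}{p}\geq\inner{x}{p}=\sigma_{p,u}(t)$.
\end{proof}

The growth of these functions at infinity singles out an element of each ray $\varphi[p]$, and this choice turns out to be linear.

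\begin{lemma}\label{lem:linear}
There is a linear bijection $L:X^*\to Y^*$ such that, for every $p\neq0$, we have $Lp\in\varphi[p]$,
\[
\lim_{t\to+\infty}\frac{\sigma_{p,Lp}(t)}{t}=1
\qquad\text{and}\qquad
\inf_{n=1,2,\dots}\frac{\sigma_{p,Lp}(-n)}{n}>-\infty.
\]
\end{lemma}
\begin{proof}
Let $p,q$ be independent and $u\in\varphi[p]$. By Lemma~\ref{lem:rays} we may choose $v\in\varphi[q]$ with $u+v\in\varphi[p+q]$. Given $r\geq s+t$, take $w$ with $\inner{w}{u}=s$ and $\inner{w}{v}=r-s$, and a preimage $(z,p+q)$ of $(w,u+v)$. Adding the inequalities~\eqref{eq:dir} for $p$ and $q$ gives
\begin{equation}\label{eq:super}
\sigma_{p+q,u+v}(r)\geq\sigma_{p,u}(s)+\sigma_{q,v}(t)\qquad(r\geq s+t).
\end{equation}
The same inequality applies to the pairs $(p+q,u+v)$ and $(-q,-v)$. Hence, for all $s$,
\begin{equation}\label{eq:bounded}
\sigma_{q,v}(0)\leq\sigma_{p+q,u+v}(s)-\sigma_{p,u}(s)\leq-\sigma_{-q,-v}(0).
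\end{equation}
By symmetry, the three functions in~\eqref{eq:super} have bounded differences. So, for a suitable constant $c$, the function $f=\sigma_{p,u}-c$ satisfies
\begin{equation}\label{eq:f}
f(r)\geq f(s)+f(t)\qquad(r\geq s+t).
\end{equation}

We now argue as in Fekete's lemma. By induction, $f(r)\geq nf(s)$ whenever $n\geq2$ and $r\geq ns$. Thus $\liminf_{r\to+\infty}f(r)/r\geq f(s)/s$ for every $s>0$, and
\[
m(p,u):=\lim_{r\to+\infty}\frac{\sigma_{p,u}(r)}{r}=\sup_{s>0}\frac{f(s)}{s}.
\]
Since $f(-n)\geq nf(-1)$ and $f(0)\geq f(n)+f(-n)$, this limit is finite. Taking $r=t=0$ in~\eqref{eq:f} shows that $f\leq0$ on $]-\infty,0]$. As $f$ is surjective, it is positive at some $s>0$, and so $m(p,u)>0$.

For $\alpha,\beta>0$ we have $\sigma_{\alpha p,\beta u}(t)=\alpha\sigma_{p,u}(t/\beta)$. Hence $Lp=m(p,u)u$ does not depend on $u\in\varphi[p]$, is positively homogeneous in $p$, and satisfies $m(p,Lp)=1$. The bound at $-n$ follows from $f(-n)\geq nf(-1)$.

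The three functions in~\eqref{eq:super} have the same slope at $+\infty$, so $L(p+q)=Lp+Lq$ for independent $p,q$. Applying this to $p+q$ and $-q$ gives $L(-q)=-Lq$. With $L0=0$, the map $L$ is therefore linear. It is bijective because $\varphi$ is.
\end{proof}

\begin{lemma}\label{lem:sigma}
The function $\sigma(p,t)=\sigma_{p,Lp}(t)$ extends to a positively homogeneous superadditive function $\sigma:X^*\times\R\to\R$, with $\sigma(0,t)=\min\{t,Mt\}$ for some $M\geq1$. If $(y,y^*)\in\Phi(x,x^*)$, then
\begin{equation}\label{eq:E}
\inner{x}{p}\geq\sigma(p,\inner{y}{Lp})\quad\text{for all }p\in X^*,
\quad\text{with equality at }p=x^*.
\end{equation}
\end{lemma}
\begin{proof}
Positive homogeneity follows from the scaling rule above. By~\eqref{eq:super},
\begin{equation}\label{eq:sa}
\sigma(p+p',s+t)\geq\sigma(p,s)+\sigma(p',t)
\end{equation}
when $p,p'$ are independent. By~\eqref{eq:bounded}, applied to $\varepsilon q$,
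\begin{equation}\label{eq:lim}
\lim_{\varepsilon\downarrow0}\sigma(p+\varepsilon q,t)=\sigma(p,t)
\qquad(p\neq0,\ q\notin\R p).
\end{equation}
Replacing $p$ by $p+\varepsilon q$ and passing to the limit extends~\eqref{eq:sa} to all $p,p'$ such that $p$, $p'$ and $p+p'$ are nonzero. In particular, $\sigma(p,\cdot)$ is concave, hence continuous.

By Lemma~\ref{lem:linear}, the slope of $\sigma(p,\cdot)$ is $1$ at $+\infty$ and a finite number $M\geq1$ at $-\infty$. By~\eqref{eq:bounded}, $M$ is the same for independent functionals, and hence for all $p\neq0$. Define $\sigma(0,t)=\min\{t,Mt\}$. Since $\sigma(\varepsilon q,t)=\varepsilon\sigma(q,t/\varepsilon)$, formula~\eqref{eq:lim} now also holds for $p=0$.

In the remaining cases of~\eqref{eq:sa}, $p$ and $p'$ lie on a line through the origin. Take $q$ outside this line, apply~\eqref{eq:sa} to $p+\varepsilon q$ and $p'+\varepsilon q$, and let $\varepsilon\downarrow0$.

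Finally, \eqref{eq:E} is an equality if $p=0$ or $p\in[x^*]$. For other $p$ it follows from~\eqref{eq:dir} and the continuity of $\sigma(p,\cdot)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{teo:main}
Let $X,Y$ be real Banach spaces of dimension at least two. A full transformation $\Phi:X\times X^*\tos Y\times Y^*$ preserves pseudomonotonicity if, and only if, $\Phi\subset\Gamma_{A,\K}$ for some admissible pair $(A,\K)$. This pair is unique.
\end{theorem}
\begin{proof}
Sufficiency follows from Proposition~\ref{pro:gamma}. Since every $\Gamma_{A,\K}$ is saturated, in the rest of the proof we may assume that $\Phi$ is saturated.

\emph{A weakly compact set.} For each $p\in X^*$ choose $x_p$ with $(0,Lp)\in\Phi(x_p,p)$, and let $B$ be the closed convex hull of these points. By~\eqref{eq:E}, each $p$ attains its minimum on $B$, and this minimum is $\sigma(p,0)$. By the uniform boundedness principle, $B$ lies in a ball about $0$ of some radius $R$. By James' theorem, $B$ is weakly compact. Also, $\sigma(p,0)\geq-R\|p\|$.

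\emph{The map $L$ is an adjoint.} Fix $y\neq0$ and consider the nonzero linear form $\xi(p)=\inner{y}{Lp}$ on $X^*$. Choose $z_n$ with $(ny,0)\in\Phi(z_n,0)$. By Lemma~\ref{lem:sigma},
\begin{equation}\label{eq:zn}
\inner{z_n}{p}\geq\sigma(0,n\xi(p))+\sigma(p,0)\geq n\xi(p)-R\|p\|
\qquad\text{if }\xi(p)\geq0.
\end{equation}
The case $n=1$ shows that $\xi\in X^{**}$. Moreover, the restriction of $z_n$ to $\ker\xi$ has norm at most $R$. By the Hahn--Banach theorem there are $c_n\in\R$ with $\|z_n-c_n\xi\|\leq R$ in $X^{**}$. Using~\eqref{eq:zn} at a fixed $p$ with $\xi(p)=1$, we find $c_n\geq n-2R\|p\|$. Thus $z_n/c_n\to\xi$ in norm, and so $\xi\in X$.

Writing $Ay=\xi$ and $A0=0$, we obtain a linear map $A:Y\to X$ with $\inner{Ay}{p}=\inner{y}{Lp}$. This identity shows that $A$ has a closed graph, so it is bounded. Its adjoint $L$ is bijective, so $A$ is an isomorphism.

\emph{The family of homotheties.} Define
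\[
\K=\{(k,\lambda)\in X\times\R:\inner{k}{p}+\lambda t\geq\sigma(p,t)\ \text{for all }(p,t)\}.
\]
This set is closed and convex. Taking $t=0$ and then $p=0$ shows that $\K\subset B\times[1,M]$, so $\K$ is weakly compact.

Let $(y,y^*)\in\Phi(x,x^*)$. We already know that $y^*\in[A^*x^*]$. By~\eqref{eq:E}, the linear form $(p,t)\mapsto\inner{x}{p}$ majorizes $\sigma$ on the hyperplane $\{t=\inner{Ay}{p}\}$ of $X^*\times\R$. By the Hahn--Banach theorem, its restriction to this hyperplane has a linear extension that majorizes $\sigma$ everywhere. Any such extension has the form
\[
(p,t)\mapsto\inner{x}{p}+\lambda\big(t-\inner{Ay}{p}\big).
\]
Hence $(x-\lambda Ay,\lambda)\in\K$, and $x\in K(y)$. For every $z\in K(y)$, the definition of $\K$ and~\eqref{eq:E} give
\[
\inner{z}{x^*}\geq\sigma(x^*,\inner{Ay}{x^*})=\inner{x}{x^*}.
\]
By fullness, $x^*$ and $y$ can be prescribed arbitrarily here. So $\sigma(p,t)$ equals the function $\sigma_\K(p,t)$ of~\eqref{eq:supp} for all $p\neq0$. Comparing slopes as $t\to+\infty$, we see that the minimum of $\lambda$ on $\K$ is $1$. Therefore $(A,\K)$ is admissible and $\Phi\subset\Gamma_{A,\K}$.

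\emph{Uniqueness.} Suppose that $\Phi\subset\Gamma_{A_1,\K_1}$ for an admissible pair. For $p\neq0$ we have $A_1^*p\in\varphi[p]$ and $\sigma_{p,A_1^*p}=\sigma_{\K_1}(p,\cdot)$. This function has slope $1$ at $+\infty$, so $A_1^*=L$ and $A_1=A$. It follows that $\sigma_{\K_1}=\sigma_\K$ for $p\neq0$, and then everywhere by continuity. Thus $\K_1=\K$.
\end{proof}

An operator is \emph{quasimonotone} if it has no two points with $\inner{x_2-x_1}{x_1^*}>0$ and $\inner{x_1-x_2}{x_2^*}>0$. It is \emph{cyclically pseudomonotone} if, for every cycle of its points, the inequalities $\inner{x_{i+1}-x_i}{x_i^*}\geq0$ can hold simultaneously only as equalities. It is \emph{properly quasimonotone} if, for every finite family of its points, no convex combination $x$ of the $x_i$ satisfies $\inner{x-x_i}{x_i^*}>0$ for all $i$.

\begin{corollary}\label{cor:cyclic}
If a full transformation preserves pseudomonotonicity, then $X$ and $Y$ are isomorphic, and the transformation also preserves quasimonotonicity, cyclic pseudomonotonicity and proper quasimonotonicity.
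\end{corollary}
\begin{proof}
The isomorphism is $A$. By~\eqref{eq:key}, a violation of either of the first two properties in $\Phi(T)$ gives one in $T$. If $\sum_j\mu_jy_j$ violates the third property in $\Phi(T)$, then the convex combination of the $x_j$ with weights proportional to $\mu_j/\lambda_j$ violates it in $T$.
\end{proof}

The next example shows that the assumptions on dimension, range and domain are all needed.

\begin{example}\label{exa:sharp}
On $\R$, the bijection $(x,x^*)\mapsto(x^3,x^*)$ preserves pseudomonotonicity. It lies in no $\Gamma_{A,\K}$, since the points of $K(y)$ grow linearly with $|y|$.

If surjectivity is dropped, any map with values in a fixed pseudomonotone operator preserves pseudomonotonicity.

Finally, let $E=\{(x,-x):x\in\R^2,\ \|x\|=1\}$. Both pairings are positive for any two distinct points of $E$, so a quasimonotone operator contains at most one of them. Hence an arbitrary map from $E$ onto $\R^2\times\R^2$ preserves pseudomonotonicity.
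\end{example}

\begin{remark}
Extend the last map by the value $(0,0)$ outside $E$. The result is full and preserves quasimonotonicity, although it is arbitrary on $E$. So Theorem~\ref{teo:main} fails for quasimonotone operators.

It fails for monotone operators too. The bijection $(x,x^*)\mapsto(x,x^*+Sx)$ preserves monotonicity for every monotone map $S:X\to X^*$. Inversion even identifies the monotone operators on $\ell^3$ with those on the non-isomorphic space $\ell^{3/2}$.
\end{remark}

\section{On maximality and the pseudomonotone polar}

We begin with the maps that commute with the polar.

\begin{theorem}\label{teo:max}
Let $\Phi:X\times X^*\to Y\times Y^*$ be a single-valued surjective map that preserves pseudomonotonicity. The following are equivalent:
\begin{enumerate}
\item there are an isomorphism $A:Y\to X$ and $k\in X$ such that $\Phi(x,x^*)\in\{A^{-1}(x-k)\}\times[A^*x^*]$ for all $(x,x^*)$;
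\item $T$ is pseudomonotone whenever $\Phi(T)$ is;
\item $\Phi(T^\rho)=\Phi(T)^\rho$ for every $T$;
\item $\Phi(T)$ is maximal pseudomonotone whenever $T$ is.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly \emph{1} implies \emph{2}. Under \emph{2}, the surjection $\Phi$ preserves $\sim_p$ in both directions, which gives \emph{3}. Item \emph{3} implies \emph{4}, since maximality means $T=T^\rho$.

Assume \emph{4}, and let $\Phi\subset\Gamma=\Gamma_{A,\K}$. We must show that $\K$ is a singleton. Two distinct elements of $\K$ would define affine bijections $Y\to X$ with distinct inverses. There would then be $y_1\neq y_2$ and $z\in K(y_1)\cap K(y_2)$.

Let $T_z$ be a maximal pseudomonotone extension of the subdifferential of $\frac12\|\cdot-z\|^2$. Then $Z_{T_z}=\{z\}$. Indeed, if $x\neq z$, a subgradient $m^*$ at $m=(x+z)/2$ satisfies $\inner{x-m}{m^*}=\|m-z\|^2>0$, so $(x,0)\cf(m,m^*)$. Therefore $\Phi(T_z)$ has exactly one zero. Its pseudomonotone extension $\Gamma(T_z)$ has the zeros $y_1$ and $y_2$, which contradicts \emph{4}.
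\end{proof}

Let $\mathcal P(X)$ be the family of operators with $T=T^{\rho\rho}$, ordered by inclusion. Its minimal nonempty members will be called \emph{atoms}.

\begin{lemma}\label{lem:atoms}
For every $a\in X\times X^*$ we have $\{a\}^{\rho\rho}=[a]$. Hence the atoms are the sets $[a]$, and every member of $\mathcal P(X)$ is a union of atoms.
\end{lemma}
\begin{proof}
The inclusion $[a]\subset\{a\}^{\rho\rho}$ is clear. Let $a=(x,p)$ and $c=(z,q)\notin[a]$. We need a point that is related to $a$ and in conflict with $c$.

If $z\neq x$, choose $v\notin\R q$ with $\inner{x}{v}<\inner{z}{v}$. Then choose $w$ with $\inner{w-z}{q}=0$ and $\inner{x}{v}<\inner{w}{v}<\inner{z}{v}$. The point $(w,v)$ works.

If $z=x$ and $p\neq0$, there are $d$ with $\inner{d}{p}<0\leq\inner{d}{q}$ and $v$ with $\inner{d}{v}<0$. The point $(x+d,v)$ works. If $z=x$ and $p=0$, take $(x+d,0)$ with $\inner{d}{q}>0$.
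\end{proof}

A \emph{duality} is a bijection $F:\mathcal P(X)\to\mathcal P(Y)$ such that $T\subset S$ is equivalent to $F(S)\subset F(T)$. It is not assumed to arise from a map of points.

\begin{theorem}\label{teo:duality}
The dualities $F:\mathcal P(X)\to\mathcal P(Y)$ are exactly the maps
\[
F(T)=(T_{A,k})^\rho,
\]
where $A:Y\to X$ is an isomorphism and $k\in X$. In particular, the ordered set $\mathcal P(X)$ determines $X$ up to isomorphism. The polar is the only duality of $\mathcal P(X)$ that fixes every maximal pseudomonotone operator.
\end{theorem}
\begin{proof}
These maps are dualities by Theorem~\ref{teo:max}. Conversely, given $F$, the maps $G(T)=F(T)^\rho$ and $H(T)=F(T^\rho)$ are order isomorphisms, so they restrict to bijections between atoms. The inclusion $[a]\subset[b]^\rho$ is equivalent to $H[b]\subset(G[a])^\rho$. Thus
\begin{equation}\label{eq:GH}
a\cf b\iff G[a]\cf H[b].
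\end{equation}
We show that $G$ and $H$ agree on atoms.

The functional of $a$ is nonzero if, and only if, there is $b$ such that no point is in conflict with both $a$ and $b$. For necessity, choose $b$ with $\{\ell_a\geq0\}\cap\{\ell_b\geq0\}=\emptyset$. Sufficiency follows from Lemma~\ref{lem:common}. By~\eqref{eq:GH}, both $G$ and $H$ preserve this property in both directions. So there are bijections $\psi,\chi:X\to Y$ with $G[(x,0)]=[(\psi x,0)]$ and $H[(x,0)]=[(\chi x,0)]$. Writing $U([a])=\{\ell_a>0\}$, we get from~\eqref{eq:zero} and~\eqref{eq:GH} that
\begin{equation}\label{eq:U}
U(H[a])=\psi(U([a])),\qquad U(G[a])=\chi(U([a])).
\end{equation}

Let $a=(x,p)$ with $p\neq0$, and let $G[a]=[(y,u)]$. Suppose that $y\neq\psi x$. Choose $v\notin\R u$ and $w_1,w_2$ such that
\[
\inner{w_i}{u}=\inner{y}{u},\qquad
\inner{\psi x}{v}<\inner{w_1}{v}<\inner{w_2}{v}<\inner{y}{v},
\]
and let $H[b_i]=[(w_i,v)]$. Since $(y,u)\cf(w_i,v)$, we have $\ell_{b_i}(x)\geq0$. Since $\psi x\notin U(H[b_i])$, we have $\ell_{b_i}(x)\leq0$. So $x$ lies on the boundary of both open half-spaces $U([b_1])$ and $U([b_2])$. By~\eqref{eq:U} these are strictly nested, which is impossible. Hence $y=\psi x$.

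In the same way, $H[(x,p)]$ has the form $[(\chi x,v)]$. As $H$ is onto and $\chi$ is injective, every $v\neq0$ occurs here for each fixed $x$. By~\eqref{eq:U}, $\inner{\psi x-\chi x}{v}\leq0$ for all such $v$, so $\psi=\chi$. Now $G[a]$ and $H[a]$ have the same primal point and the same set $U$, and so they coincide.

By~\eqref{eq:GH}, the full transformation $\Phi(a)=G[a]$ preserves pseudomonotonicity. Let $\Phi\subset\Gamma_{A,\K}$. Each $x$ minimizes every functional on $K(\psi x)$, so all the sets $K(y)$ are singletons, and $\K=\{(k,1)\}$. Taking unions of atoms gives $G(T)=T_{A,k}$, as required.

For the last assertion, use the operators $T_z$ from the previous proof. The only zero of $F(T_z)$ is $A^{-1}(z-k)$. If $F(T_z)=T_z$ for all $z$, then $A$ is the identity and $k=0$.
\end{proof}

\section{On local flows}

In some applications only a part of the graph space is available. In consumer theory, for instance, both variables are restricted to orthants. By Example~\ref{exa:sharp}, a classification of partially defined transformations requires further assumptions. We give one for smooth flows.

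\begin{theorem}\label{teo:flow}
Let $n\geq2$, let $C\subset\R^n$ be open and convex, and let $P\subset\R^n\setminus\{0\}$ be an open convex cone. Let $\Phi_t$ be the local flow of a $C^1$ system $\dot x=\xi(x,p)$, $\dot p=\eta(x,p)$ on $C\times P$. Then $\Phi_t$ preserves pseudomonotonicity for all $t\geq0$ if, and only if,
\[
\xi=\nabla_ph\qquad\text{and}\qquad\eta\in-\nabla_xh+\R p
\]
for a $C^1$ function $h$ such that $h(x,\cdot)$ is convex and positively homogeneous, and $h(\cdot,p)$ is concave on each set $\{x\in C:\inner{x}{p}=c\}$.
\end{theorem}
\begin{proof}
Along two trajectories $(x,p)$ and $(z,q)$, the derivative of $g=\inner{z-x}{p}$ is
\[
D=\inner{\xi(z,q)-\xi(x,p)}{p}+\inner{z-x}{\eta(x,p)}.
\]
Assume that the flow preserves pseudomonotonicity, and let $g=0$ and $\inner{x-z}{q}>0$. We claim that $D\leq0$. Otherwise both pairings are positive at some small time $t>0$. They remain positive at that time if the initial point $z$ is replaced by $z-\varepsilon p$, with $\varepsilon>0$ small. But the new initial points are related, a contradiction.

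Put $h(x,p)=\inner{\xi(x,p)}{p}$. For independent $p,q\in P$, let $z\to x$ along a direction $d$ with $\inner{d}{p}=0>\inner{d}{q}$. The claim gives
\begin{equation}\label{eq:h1}
\inner{\xi(x,q)}{p}\leq h(x,p),
\end{equation}
and by continuity this holds for all $p,q\in P$. Thus $h(x,\cdot)$ is a maximum of linear functions, and $\xi=\nabla_ph$. Next, for $z\neq x$ and $g=0$, take $q=p+\varepsilon(x-z)$ and let $\varepsilon\downarrow0$. We get
\begin{equation}\label{eq:h2}
h(z,p)\leq h(x,p)-\inner{z-x}{\eta(x,p)}\qquad\text{if }\inner{z-x}{p}=0.
\end{equation}
This proves the concavity and the formula for $\eta$.

Conversely, the stated conditions imply $h=\inner{\xi}{p}$, \eqref{eq:h1} and~\eqref{eq:h2}. Using~\eqref{eq:h1} at $z$ and then~\eqref{eq:h2}, we find that $D\leq0$ whenever $g=0$. Since $D$ is locally Lipschitz, comparison with the point $z-gp/\|p\|^2$ gives $D\leq c|g|$ near any zero of $g$, for some constant $c$. By compactness, $\dot g\leq c|g|$ along any two trajectories on a compact time interval. By Gronwall's inequality, each of the conditions $g<0$ and $g\leq0$ persists forward in time. The same holds for the other pairing, so related points remain related.
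\end{proof}

\begin{example}
Let $C=P=\R^n_{++}$ and $h(x,p)=-x_1^2p_n$. With $\eta=-\nabla_xh$, the flow is
\[
\Phi_t(x,p)=(x-tx_1^2e_n,\ p+2tx_1p_ne_1).
\]
For $t>0$, the direction of the new functional depends on $x$. By Theorem~\ref{teo:main}, $\Phi_t$ has no full extension that preserves pseudomonotonicity. The rigidity of Section 4 is therefore a global phenomenon.
\end{example}

\section{On variational inequalities}

For $C\subset X$, the solution set of the Stampacchia variational inequality is
\[
S(T,C)=\{x\in C:\exists\,x^*\in T(x),\ \inner{z-x}{x^*}\geq0\ \text{for all }z\in C\}.
\]
The domain of $\Gamma(T)$ consists of the points $y$ with $S(T,K(y))\neq\emptyset$. More generally, each variational inequality for $\Gamma(T)$ is equivalent to one for $T$.

\begin{proposition}
Let $(A,\K)$ be admissible, $T:X\tos X^*$, $C\subset Y$ and $K(C)=\bigcup_{y\in C}K(y)$. Then
\[
S(\Gamma(T),C)=\{y\in C:K(y)\cap S(T,K(C))\neq\emptyset\}.
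\]
If $C$ is convex, so is $K(C)$.
\end{proposition}
\begin{proof}
Let $y\in S(\Gamma(T),C)$ be certified by $(y,y^*)\in\Gamma(x,x^*)$, with $(x,x^*)\in T$. If $w\in C$ and $z\in K(w)$, then $(w,0)\in\Gamma(z,0)$, and~\eqref{eq:key} gives $\inner{z-x}{x^*}\geq0$. Hence $x\in K(y)\cap S(T,K(C))$.

Conversely, let $y\in C$ and $(k,\lambda)\in\K$, and suppose that $x=k+\lambda Ay$ belongs to $S(T,K(C))$, certified by $x^*$. Then $(y,A^*x^*)\in\Gamma(x,x^*)$. Testing with $k+\lambda Aw$ gives $\inner{w-y}{A^*x^*}\geq0$ for every $w\in C$.

Finally, a convex combination $\sum_i\theta_i(k_i+\lambda_iAy_i)$ equals $k+\lambda Ay$, where $(k,\lambda)=\sum_i\theta_i(k_i,\lambda_i)$ and $y=\sum_i\theta_i\lambda_iy_i/\lambda$. This proves the last assertion.
\end{proof}

Taking $C=Y$ gives the zeros of the transformed operator.

\begin{corollary}
We have $Z_{\Gamma(T)}=\{y\in Y:K(y)\cap Z_T\neq\emptyset\}$.
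\end{corollary}

\end{document}
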